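# Sharp bounds on the cyclicity of periodically interleaved gaits in max-plus models of legged locomotion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the max-plus model of legged locomotion of Lopes et al., a fixed gait settles into a motion that repeats at every step: its system matrix has cyclicity one. The model also allows gaits to be interleaved. In this paper we determine how much of that guarantee remains when a robot with $n$ legs repeats a sequence of $L\ge2$ gaits, each satisfying the timing assumptions of the original model. For fixed $L$ and $n\to\infty$, the largest cyclicity is $\Theta(n^{\kappa(L)})$. The integer $\kappa(L)$ is given by a finite combinatorial rule, with $\kappa(2)=1$, $\kappa(3)=2$ and $\kappa(L)\sim3(L/\pi)^{2/3}$. The lower bound uses stance times that depend on the gait. If all gaits share the same timing, we again find the exact exponent, which is asymptotic to $\frac32(L/2\pi)^{2/3}$. The proofs identify the critical circuits with the cycles of a queue and reduce the count to Jarník's problem on convex lattice polygons.

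## I. Introduction

Production lines, railway timetables and walking robots are often run by repeating a short list of operating modes. The resulting motion need not repeat as often as the list does. For max-plus linear systems the ratio of the two periods is measured by the *cyclicity* [1]–[3]. In this paper we study the cyclicity of a legged robot that interleaves several gaits.

Lopes, Kersbergen, De Schutter, van den Boom and Babuška [4] describe a gait as an ordered partition of the legs and associate a max-plus system matrix with it. Under two assumptions on the timing, they prove that this matrix has a unique eigenvector up to scaling, coupling time two and cyclicity one. Gaits are switched by changing the matrix from one step to the next [4], [5]. It is therefore natural to ask whether their theorem extends to products of gait matrices.

Existing results do not settle this. Long inhomogeneous max-plus products have been analyzed when the factors share a critical graph [6], [7], which different gaits need not do. Random products are treated in [8]. For an arbitrary irreducible matrix of order $n$, the cyclicity can be as large as the largest order of a permutation of $n$ objects, which is $\exp((1+o(1))\sqrt{n\ln n})$ [9]. We know of no earlier bound specific to products of different gait matrices.

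The contributions of this paper are matching upper and lower bounds for this problem, under the timing assumptions of [4]. Fix the number $L\ge2$ of steps in the repeated sequence and let the number $n$ of legs grow. The largest cyclicity is then $\Theta(n^{\kappa(L)})$. If all gaits have the same swing, stance and double stance times, it is $\Theta(n^{\max\{1,\kappa_0(L)/2\}})$. The integers $\kappa(L)$ and $\kappa_0(L)$ can be computed by finite enumeration, and
$$\kappa(L)\sim3(L/\pi)^{2/3},\qquad \kappa_0(L)\sim3(L/2\pi)^{2/3}.$$
In particular, alternating just two gaits with identical timing can produce a period proportional to the number of legs.

Two classical ideas enter the proofs. The queue that we associate with a gait sequence is a time-reversed sequence of juggling cards [10], [11], and we analyze it through its throw lengths, as in [12]. The count of pairwise non-parallel lattice vectors of bounded total size is Jarník's argument for convex lattice polygons [13], [14]. What is new here is the characterization of the queues that gaits can realize, and the exponents that follow from it.

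Section II presents the model and Section III the required max-plus tools. In Section IV we introduce the queue (IV-A), compute the exponents (IV-B), extract a queue from the critical graph (IV-C), and construct gaits from a queue (IV-D). These parts are combined in IV-E.

## II. Modeling interleaved gaits

A *gait* is an ordered partition $\ell_1\prec\dots\prec\ell_m$ of the legs $\{1,\dots,n\}$ into nonempty groups. Its *timing* consists of a swing time $\tau_f$, a stance time $\tau_g$ and a double stance time $\tau_\Delta\ge0$. We write $\delta=\tau_f+\tau_\Delta$ and $\gamma=\tau_f+\tau_g$. The assumptions of [4] are the following.

**Assumption A1.** $\tau_f,\tau_g>0$.

**Assumption A2.** $\gamma\le m\delta$.

Let $l_i(k)$ and $t_i(k)$ be the lift off and touchdown times of leg $i$ in step $k$. With the groups of the gait used in step $k$, put
$$g_0(k)=\max_{i\in\ell_m}t_i(k-1),\qquad g_p(k)=\max_{i\in\ell_p}t_i(k)\quad(1\le p<m).$$
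For $i\in\ell_p$, the equations of [4] are
$$
\begin{aligned}
l_i(k)&=\max\{t_i(k-1)+\tau_g,\ l_i(k-1),\ g_{p-1}(k)+\tau_\Delta\},\\
t_i(k)&=\max\{l_i(k)+\tau_f,\ t_i(k-1)\}.
\end{aligned}
$$
They can be written as $x(k)=A_k\otimes x(k-1)$, where $x=(t,l)$ and $A_k$ is the system matrix of the gait.

**Definition 1.** A *schedule* is an $L$-periodic sequence of gaits with their timings. We denote the parameters of step $k$ by $m_k,\delta_k,\gamma_k$, and call $L$ consecutive steps a *stride*. The *cyclicity* of the schedule is the least $c\ge1$ such that every trajectory eventually satisfies $x(k+cL)=x(k)+c\lambda$, where $\lambda$ is the eigenvalue of $A_L\otimes\dots\otimes A_1$. The schedule has *common timing* if $\tau_f,\tau_g,\tau_\Delta$ do not depend on $k$.

Let $C(n,L)$ be the largest cyclicity of a schedule whose gaits all satisfy A1 and A2. Let $C_0(n,L)$ be the largest among those with common timing.

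Under A1 we have $t_i(k)=l_i(k)+\tau_f$, so after the first step the term $l_i(k-1)$ is redundant. The equations become
$$t_i(k)=\max\{t_i(k-1)+\gamma_k,\ g_{p-1}(k)+\delta_k\},\qquad i\in\ell_p. \tag{1}$$
Conversely, every solution of (1) is obtained by taking $l(0)=t(0)$. The cyclicity can therefore be computed from (1).

*Example.* Let $\tau_f=1$, $\tau_g=3$ and $\tau_\Delta=0$. Use the following gaits in odd and even steps respectively:
$$\{1\}\prec\{2,5,6\}\prec\{3\}\prec\{4,7\},\qquad \{1,5\}\prec\{2\}\prec\{3,6,7\}\prec\{4\}.$$
Both satisfy A1 and A2. Starting from the steady state of the first gait, (1) gives:

| $k$ | $t_1$ | $t_2$ | $t_3$ | $t_4$ | $t_5$ | $t_6$ | $t_7$ |
|---|---|---|---|---|---|---|---|
| 1 | 1 | 2 | 3 | 4 | 2 | 2 | 4 |
| 2 | 5 | 7 | 8 | 9 | 6 | 8 | 8 |
| 3 | 10 | 11 | 13 | 14 | 11 | 12 | 14 |
| 4 | 15 | 16 | 17 | 19 | 15 | 17 | 18 |
| 5 | 20 | 21 | 22 | 23 | 21 | 21 | 23 |

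Here $t(5)=t(1)+19$, whereas $t(3)-t(1)$ is not constant. Without any disturbance, the motion repeats only every second stride.

## III. Max-plus algebra

We use the standard operations $\oplus=\max$ and $\otimes=+$. A circuit in the precedence graph of a matrix is *critical* if its mean weight is maximal. The strongly connected components of the union of these circuits are the *critical components*.

**Theorem 1** (see [1], [2] and [3, Ch. 8]). *Let $S$ be irreducible with eigenvalue $\lambda$. The least $c\ge 1$ such that $S^{\otimes(p+c)}=\lambda^{\otimes c}\otimes S^{\otimes p}$ for all large $p$ exists. It is the least common multiple, over the critical components, of the greatest common divisor of the circuit lengths in the component.*

We represent (1) by an *event graph* with one layer for each $k\in\mathbb Z$. Layer $k$ contains *leg nodes* $(i,k)$ and *gates* $[p,k]$ for $0\le p<m_k$. With the groups of step $k$, the arcs are as follows.

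| Arc | From | To | Condition | Weight |
|---|---|---|---|---|
| stance | $(i,k-1)$ | $(i,k)$ | all $i$ | $0$ |
| wrap | $(i,k-1)$ | $[0,k]$ | $i\in\ell_{m_k}$ | $-\gamma_k$ |
| release | $[p-1,k]$ | $(i,k)$ | $i\in\ell_p$ | $\delta_k$ |
| collect | $(i,k)$ | $[p,k]$ | $i\in\ell_p,\ p<m_k$ | $0$ |

We have subtracted $\gamma_k$ from every arc that enters layer $k$ from layer $k-1$. This changes all circuit means by the same amount.

Each layer is acyclic. Identifying layers $k$ and $k+L$ gives a finite graph. It is strongly connected, because every leg node in layer $k$ leads to $[0,k+L]$, which leads to all of layer $k+L$. Closed walks always refer to this finite graph, and their lengths are counted in strides.

Up to a constant, the entries of the matrix that maps $t(0)$ to $t(L)$ are the largest weights of paths that leave layer $0$ at one leg node and end at a leg node of layer $L$. Cutting closed walks where they leave layer $0$ identifies the critical components of this matrix with those of the event graph, and preserves the lengths of critical closed walks. We may thus apply Theorem 1 to the event graph.

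**Definition 2.** A *potential with drift $V$* is a real function $\psi$ on the nodes that increases by $V$ under the shift $k\mapsto k+L$ and gives every arc $v\to v'$ a nonnegative *slack* $\psi(v')-\psi(v)-\text{weight}$. Arcs of slack zero are *tight*.

The second part of the next lemma is known as strict visualization [15].

**Lemma 1.** *If a potential has a tight closed walk, then the critical closed walks are exactly the tight ones. There is a potential whose tight arcs are exactly the critical arcs.*

*Proof.* A closed walk of length $c$ and weight $w$ has total slack $cV-w$. This proves the first claim.

For the second, let $V$ be the maximal mean and subtract $V/L$ from all arcs between layers. In the finite graph, let $w(u,v)$ be the largest weight of a walk from $u$ to $v$. Each function $w(u,\cdot)$ has nonnegative slacks, and $w(v',\cdot)$ has positive slack on a noncritical arc $v\to v'$. Average these functions over $u$ and add $kV/L$ in layer $k$. Critical arcs are tight by the first claim. ∎

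## IV. Cyclicity of interleaved gaits

Except in Section IV-B, constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ may depend on $L$.

### A. A queue parameterization

A *word* is an $L$-periodic sequence $d=(d_k)$ in $\{1,2,\dots\}\cup\{\infty\}$ with at least one entry $\infty$. Step $k$ is a *move* if $d_k$ is finite, and is *free* otherwise. Let $U$ be the number of moves per stride and $D$ the largest finite entry, with $D=0$ if $U=0$.

A word acts on a queue of $r\ge D$ tokens, numbered by position from the front. At a move, the token in position $d_k$ goes to the back. At a free step nothing happens. Let $\sigma(d,r)$ be the permutation of positions over one stride.

A cycle of $\sigma(d,r)$ has *type* $(u,c)$ if it has length $c$ and each of its tokens is moved $u$ times in $c$ strides. Let $\nu(d,r)$ be the number of distinct ratios $c/u$ among the cycles with $u\ge1$.

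**Lemma 2.** *Let $U\ge1$ and $\alpha=(r-D)/U$.*

*i) The types with $u\ge1$ satisfy $c>\alpha u$, $\sum u=U$ and $\sum(c-\alpha u)\le D$. The other cycles are fixed points, and there are fewer than $D$ of them.*

*ii) For fixed $d$, the number $\nu(d,r)$ depends only on $r$ modulo $U$, and $\operatorname{ord}\sigma(d,r)=\Theta(r^{\nu(d,r)})$.*

*Proof.* Number the moves consecutively. The token moved at move $s$ advances one position at each later move until it reaches position $D$, just after move $s+r-D$. Its next move is therefore
$$\rho(s)=s+r-D+\omega(s+r-D),$$
where $\omega\ge1$ is $U$-periodic and depends only on $d$. The value of $\omega$ is finite because $\sigma(d,r)$ has finite order.

This token is again at the back, at the same point of the stride $c$ strides later, exactly when it is moved at move $s+cU$. Cycles with $u\ge1$ thus correspond to cycles of $\rho$ modulo $U$, and $cU$ is the sum of $\rho(s)-s$ over the $u$ residues in the cycle. Hence $\sum u=U$ and $c>\alpha u$. It follows that $r-D<\sum c\le r$. A token that is never moved cannot go backward, so by periodicity it stays in place. This proves i).

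Replacing $r$ by $r+U$ replaces $\rho$ by $\rho+U$. Along $r=r_0+qU$ the types are therefore $(u_i,c_i+qu_i)$, and the determinants of pairs of types do not depend on $q$. Lengths with the same ratio are multiples, by factors at most $U$, of one integer of size $\Theta(q)$. The greatest common divisor of two lengths with different ratios divides their nonzero determinant. The least common multiple of all the lengths is consequently $\Theta(q^{\nu})$. ∎

To describe the words that come from gaits, put
$$f_k(j)=\begin{cases}j-1,&j\le d_k,\\ j,&j>d_k,\end{cases}$$
and define *markers* by
$$\mu_1(k)=k,\qquad \mu_j(k)=\mu_{f_k(j)}(k-1)\quad(j\ge2).$$
The list $\mu_1(k)>\mu_2(k)>\cdots$ is obtained from the previous list by deleting the $d_k$-th entry, if $k$ is a move, and inserting $k$ at the front. Since every stride has a free step, the markers are well defined and
$$k-L(j-1)\le\mu_j(k)\le k-j+1. \tag{2}$$

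At a move $k$, let $s_k=\mu_{d_k}(k-1)$ be the deleted marker. It can be found by *tracing back*: start with $j=d_k$ and apply $f_{k-1},f_{k-2},\dots$. Then $s_k$ is the step at which $j$ drops to $0$.

**Definition 3.** A word is *admissible* if $s_k>k-L$ at every move. It is *ordered* if $s_k$ increases from each move to the next. Let $\kappa(L)$ be the maximum of $\nu(d,r)$ over admissible words of period $L$ and $r\ge D$. Let $\kappa_0(L)$ be the maximum over ordered admissible words.

By (2), an admissible word has $D\le L-1$. Together with Lemma 2, this shows that both maxima can be found by finite enumeration. Also $\kappa_0(L)\le\kappa(L)\le L-1$, since $\nu\le U$.

*Example.* The word $(1,\infty,\dots,\infty)$ is ordered and admissible for $L\ge2$, and $\sigma(d,r)$ is an $r$-cycle. The word $(2,1,\infty)$ is also ordered and admissible, since $s_1=-1$, $s_2=1$ and $s_4=2$. For $r=3$ its types are $(1,1)$ and $(1,2)$. Thus $\kappa(2)=\kappa_0(2)=1$ and $\kappa(3)=\kappa_0(3)=2$.

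**Lemma 3.** *i) A word is ordered if and only if $d_{k'}\le d_k+(k'-k-1)$ for all consecutive moves $k<k'$.*

*ii) For $L\ge2$, both maxima in Definition 3 are attained by words whose smallest entry is $1$.*

*Proof.* After move $k$, exactly $d_k$ markers exceed $s_k$. Each free step adds one more. This gives i).

If all entries are at least $2$, the front token never moves. Delete it and subtract $1$ from the finite entries. The other cycles are unchanged. The new markers are $\mu_{j+1}(k)+1$, so every $s_k$ increases by $1$ and both properties in Definition 3 are preserved. Repeating this proves ii). ∎

### B. Growth of the exponents

**Lemma 4.** *As $L\to\infty$,*
$$\kappa(L)=3(L/\pi)^{2/3}+O(L^{1/3}\log L),\qquad \kappa_0(L)=3(L/2\pi)^{2/3}+O(L^{1/3}\log L).$$

*Proof.* Fix a real number $\alpha$. Give an integer vector $(u,c)$ with $u\ge1$ and $c>\alpha u$ the *size* $u+(c-\alpha u)$.

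An interval of length $R-u$ contains $(R-u)\varphi(u)/u$ integers coprime to $u$, with an error of the order of the number of divisors of $u$. Here $\varphi$ is Euler's function. We sum over $u\le R$ and use $\sum_{u\le R}\varphi(u)/u=6R/\pi^2+O(\log R)$. The number $P(R)$ and total size $Q(R)$ of the primitive vectors of size at most $R$ then satisfy, uniformly in $\alpha$,
$$P(R)=\frac{3R^2}{\pi^2}+O(R\log R),\qquad Q(R)=\frac{2R^3}{\pi^2}+O(R^2\log R). \tag{3}$$
The largest family of pairwise non-parallel vectors of total size at most $B$ is obtained by taking the smallest primitive vectors. By (3), it has $3(B/2\pi)^{2/3}+O(B^{1/3}\log B)$ members.

*Upper bounds.* By Lemma 2, the types with $u\ge1$ have total size at most $U+D$. For an admissible word, $U+D\le2L$. For an ordered word with smallest entry $1$, Lemma 3 gives $D\le1+(L-U)$, so $U+D\le L+1$. Both upper bounds follow.

*Lower bounds.* Let $(u_i,c_i)$, $1\le i\le N$, be the primitive vectors with positive entries and $u_i+c_i\le R$, where $R\ge3$. Sort them by decreasing $c_i$, breaking ties by increasing $u_i$. By symmetry,
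$$\sum u_i=\sum c_i=:U=Q(R)/2,$$
where $Q$ is taken with $\alpha=0$.

Label the moves of stride $q$ by the triples $(q,a,i)$ with $1\le a\le u_i$, in lexicographic order. Define the next move of the same token by
$$\rho(q,a,i)=\begin{cases}(q,a+1,i),&a<u_i,\\ (q+c_i,1,i),&a=u_i.\end{cases}$$
The $U$ orbits of $\rho$ are our tokens, queued in the order of their latest moves. Their cycles have the types $(u_i,c_i)$, so there are $N$ distinct ratios.

Let $p_s$ be the position of the token taken by the $s$-th move of a stride. By our sorting, $\rho^{-1}$ is increasing on each stride. So the token taken by move $s+1$ either is the one just moved, or stood behind it. This gives
$$1=p_1\le p_2\le\dots\le p_U\le U,$$
where $p_1=1$ because the front token is eventually moved. The first $N$ moves put $N$ tokens at the back, and the rest of the stride moves only these tokens. Hence $p_s>U-N$ for $s>N$.

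It remains to insert free steps, which do not change the permutation.

Suppose first that $L\ge2U$. Insert $p_{s+1}-p_s$ free steps between moves $s$ and $s+1$, and put the remaining free steps at the end. The word is ordered by Lemma 3. Trace back from move $s$ for $L-1$ steps. At any move $s'$ that we meet, the current index satisfies $j\le p_{s'}$. For $s'<s$ this is due to the inserted steps, and for $s'>s$ to monotonicity. Thus $j$ decreases at every step until it reaches $0$. Since $p_s\le U\le L-1$, the word is admissible.

Suppose next that $L\ge U+N+1$. Make these insertions only for $s>N$, which uses at most $N-1$ free steps, and again put the others at the end. The index $j$ can now fail to decrease only at the first $N$ moves. Since $L-1-N\ge U\ge p_s$, this word is also admissible.

Choose $R$ as large as the respective condition permits. As $N=O(L^{2/3})$, equation (3) gives both lower bounds. ∎

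### C. Structure of the critical graph

Fix a schedule satisfying A1, and a potential $\psi$ whose tight arcs are exactly the critical arcs. The stance arcs of one leg form a circuit of length one and weight zero, so $V\ge0$. If $V=0$, all these circuits are critical and the cyclicity is one. From now on let $V>0$.

Choose a shortest critical closed walk in each critical component. It is an elementary circuit. If its length is $c$, it lifts to $c$ disjoint bi-infinite paths in the layered graph, which we call *tracks*. The shift by $L$ permutes these tracks cyclically.

Let $r$ be the total number of tracks. They leave each layer at distinct leg nodes, so $r\le n$. By Theorem 1, the cyclicity divides the least common multiple of the chosen lengths.

For a track $T$, let $I_T(k)$ be the closed interval between the potentials of its first and last nodes in layer $k$.

**Lemma 5.** *In each layer, the intervals of distinct tracks are disjoint.*

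*Proof.* We first show that no tight path within a layer joins two tracks. Suppose such a path goes from $v$ to $v'$. It lies in one critical component, so both tracks are lifts of the same chosen circuit. In the finite graph, replace the part of that circuit from $v$ to $v'$ by the path. The replaced part contains an arc between layers, since otherwise $v$ and $v'$ would lie on the same track. The result is a shorter critical closed walk, which is impossible.

A nondegenerate interval $I_T(k)$ is a union of intervals $[\psi(g),\psi(g)+\delta_k]$, one for each gate $g$ of $T$ in layer $k$. Every leg node $v$ of the layer either has a path to $g$ of weight at least $0$, or a path from $g$ of weight at least $\delta_k$. If $\psi(v)$ lies in $[\psi(g),\psi(g)+\delta_k]$, that path is tight. So a nondegenerate interval cannot contain the right endpoint of another track's interval.

If two intervals meet, the smaller right endpoint belongs to both. The preceding paragraph then forces both intervals to be the same single point. Both tracks therefore enter layer $k$ by stance arcs, and their intervals also meet in layer $k-1$. Repeating the argument makes $\psi$ constant along a backward half of each track, contrary to $V>0$. ∎

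Order the tracks in layer $k$ by their right endpoints,
$$z_1(k)>\dots>z_r(k).$$
Note that $z_j(k+L)=z_j(k)+V$.

At most one track enters layer $k$ by a wrap arc. If one does, let $d_k$ be its position in layer $k-1$; otherwise put $d_k=\infty$. That track comes last in layer $k$, because $[0,k]$ has the smallest potential in the layer. Every other track starts at the potential where it ended in the previous layer, so these tracks keep their relative order.

The tracks thus form a queue driven by $d$. The chosen circuits correspond to the cycles of $\sigma(d,r)$, with $u$ counting wrap arcs.

For $j\ge2$, the track in position $j-1$ of layer $k$ came from position $f_k(j)$. Lemma 5 gives
$$z_j(k)<z_{f_k(j)}(k-1)\le z_{j-1}(k-1),\qquad 2\le j\le r. \tag{4}$$
At a move $k$ we also have
$$z_1(k-L)\le\max_i\psi(i,k-L)\le z_{d_k}(k-1). \tag{5}$$
Indeed, the maximum is attained in the last group of step $k-L$, which is also the last group of step $k$. For a leg $i$ in that group,
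$$\psi(i,k-L)\le\psi(i,k-1)\le\psi([0,k])+\gamma_k=z_{d_k}(k-1).$$

**Lemma 6.** *If $r>L$, then $d$ is an admissible word. If the timing is also common, then $d$ is ordered.*

*Proof.* If a move had $d_k>L$, then (4) would give
$$z_{d_k}(k-1)\le z_{d_k-L+1}(k-L)<z_1(k-L),$$
contrary to (5). So all finite entries are smaller than $r$. If there were no free step, (4) would give $z_r(k)<z_r(k-1)$ for every $k$, contrary to $V>0$. Thus $d$ is a word.

If there is a move $k$, then $L\ge2$. Were $s_k\le k-L$, we could apply (4) along the first $L-1$ steps of the trace from $d_k$. This would give $z_{d_k}(k-1)<z_1(k-L)$, again contrary to (5). So $d$ is admissible.

Now assume common timing and let $k<k'$ be consecutive moves. Let $(i,k')$ be the node that follows $[0,k']$ on its track. Then
$$z_{d_{k'}}(k'-1)-\gamma+\delta=\psi(i,k')\ge\psi(i,k)\ge\psi([0,k])+\delta=z_{d_k}(k-1)-\gamma+\delta.$$
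If $s_{k'}<s_k$, the trace from $d_{k'}$ reaches layer $k-1$ at a position $j>d_k$. By (4), $z_{d_{k'}}(k'-1)<z_j(k-1)<z_{d_k}(k-1)$, a contradiction. A marker is deleted only once, so $s_{k'}>s_k$. ∎

Common timing also imposes an arithmetic restriction.

**Lemma 7.** *Suppose that the timing is common, A2 holds, $r>L$ and $\nu(d,r)\ge2$. Then $\gamma/\delta$ is rational and $r\le2L+L^2\sqrt n$.*

*Proof.* Scale time so that $\delta=1$. A chosen circuit of type $(u,c)$ has weight $cV$, so $cV+u\gamma$ is an integer. Take two types with $u,u'\ge1$ and different ratios. By Lemma 2, their determinant satisfies
$$1\le\Delta:=|u(c'-\alpha u')-u'(c-\alpha u)|\le UD\le L^2.$$
It follows that $V,\gamma\in\Delta^{-1}\mathbb Z$. The potentials on all lifts of one chosen circuit therefore lie in a single coset of $\Delta^{-1}\mathbb Z$.

Fix a move $k$. Define the *level* of a leg node $v$ in group $p$ of layer $k$ as $\psi(v)-\psi([0,k])-p$. It is nonnegative. By (5) at step $k+L$,
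$$\psi(v)+m_k-p\le\max_i\psi(i,k)\le\psi([0,k])+\gamma+V.$$
With A2, this puts all levels in $[0,V]$.

The last nodes of distinct tracks in this layer have distinct levels. Within a group this follows from Lemma 5. Between groups, equal levels would give a tight path joining two tracks, which was excluded in its proof.

Each chosen circuit therefore has length at most $L^2V+1$. There are at most $L$ circuits with $u\ge1$ and fewer than $L$ other tracks. Hence
$$r-2L\le L^3V. \tag{6}$$

The bound on the levels also gives $z_1(k)-z_r(k)\le n+V$. On the other hand, (4) gives $z_j(k)<z_{j-L}(k)-V$ for $j>L$. Thus $(r/L-1)V\le n+V$, that is, $(r-2L)V\le Ln$. If $r>2L$, combining this with (6) yields $(r-2L)^2\le L^4n$. ∎

### D. Realizing a queue by gaits

The conditions of Lemma 6 are also sufficient.

**Lemma 8.** *Let $d$ be an admissible word with smallest entry $1$, and let $r\ge D$. There is a schedule of period $L$ that satisfies A1 and A2, has $\tau_f=1$ and $\tau_\Delta=0$ in every step, and has cyclicity $\operatorname{ord}\sigma(d,r)$. It can be chosen:*

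*a) with $O(r)$ legs;*

*b) with common timing and $O(r^2)$ legs, if $d$ is ordered;*

*c) with common timing and $O(r)$ legs, if $d=(1,\infty,\dots,\infty)$.*

*In each case the number of legs can be increased arbitrarily.*

*Proof.* We construct the gaits together with a potential whose tight closed walks follow the tokens.

*Parameters.* Put $K=rL$. Let $\varepsilon=1$ in case b), and $\varepsilon=1/K$ in cases a) and c). Define the integers
$$H=\varepsilon K+1,\qquad h=2LH,\qquad M=h(K+1).$$

Let $\beta_j(k)$ be the step of the latest move of the token that is in position $j$ after step $k$. Every stride contains a move from position $1$, so each token is moved again within $K$ steps. Therefore
$$k-K<\beta_1(k)<\dots<\beta_r(k)\le k,$$
with $\beta_r(k)=k$ when $k$ is a move.

At a free step $k$, set $s_k=k-L+1$ and let $k^*$ be the preceding move. By admissibility, $k-L+1\le s_k\le k-1$ for all $k$. Define
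$$\theta_k=\begin{cases}hs_k+\varepsilon\,(k-\beta_{d_k}(k-1)),&k\text{ a move},\\ h\max\{s_{k^*},s_k\}+2H(k-k^*),&k\text{ free}.\end{cases}$$
In both cases the second term lies between $0$ and $2H(L-1)$. Hence $hs_k\le\theta_k\le hk$.

If $d$ is ordered, then $\theta_k-\theta_{k-1}\ge H$. At a free step the increase is at least $2H-\varepsilon K$. At a move, the coefficient of $h$ increases by at least one, so the increase is at least $h-2H(L-1)=2H$.

In cases b) and c), $\theta_k$ is an integer. For c), note that successive moves of a token are exactly $K$ steps apart. Put
$$b_k=\begin{cases}hk-M,&\text{in case a)},\\ \theta_k-M,&\text{in cases b) and c)}.\end{cases}$$
These integers satisfy
$$b_{k+L}=b_k+hL,\qquad b_k-b_{k-1}\ge H,\qquad hk-M-hL<b_k<h(k-K). \tag{7}$$

Take $\delta_k=1$, $\gamma_k=\theta_k-b_k$ and $m_k=hk+1-b_k$. These are $L$-periodic, and $1<\gamma_k<m_k$. So A1 and A2 hold with $\tau_g=\gamma_k-1$. In cases b) and c), $\gamma_k=M$ for all $k$.

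*Legs.* In step $k$ each leg is given an integer *slot* $y$ with $b_k<y\le hk+1$, and belongs to group $y-b_k$. Slots increase by $hL$ per stride, so the gaits are periodic. There are three kinds of legs.

- **Fillers.** For each $0\le i<M+hL$, one leg has slot $\max\{b_k+1,\,hk-i\}$ in every step $k$.
- **Carriers.** For each $k$ modulo $L$ and each $j\le r$ with $j\ne d_{k+1}$, let $y=h\mu_j(k)$. One leg has slot $y$ in steps $k$ and $k+1$, called its first and second steps. In step $k+i$, for $2\le i\le L$, it has slot $\max\{b_{k+i}+1,\,y+hi\}$.
- **Closers.** For each $k$ modulo $L$, one leg has slot $h(k-L)+1+iH$ in step $k-L+i$, for $0\le i\le L-2$. It has slot $hs_k$ in step $k-1$ and slot $hk+1$ in step $k$.

By (2), (7) and $k-L<s_k<k$, all these slots are in range and are consistent with the periodic extension. The fillers occupy all groups but the last. The last group of step $k$ consists only of closer $k$.

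A carrier keeps its slot between its first and second steps. In every other case, the slot of a leg increases by at least $H$ from one step to the next. For the passage of closer $k$ into step $k-1$, this uses admissibility: the increase is at least $h-1-(L-2)H\ge H$.

There are $O(rH)$ legs, which gives the stated counts. Further legs can be added as copies of a filler.

*Potential.* Give the gate $[p,k]$ the slot $b_k+p$. Label the gate at slot $y$ in layer $k$ by
$$\begin{cases}\beta_1(k),&y=hk,\\ \beta_j(k),&h\mu_{j+1}(k)\le y<h\mu_j(k),\quad 1\le j\le r,\\ k,&y<h\mu_{r+1}(k).\end{cases}$$
These labels are nonincreasing in $y$ and lie in $(k-K,k]$. By (2) and (7), the gate $[0,k]$ has label $k$.

A leg node at slot $y$ takes the label of the gate at slot $y-1$. The exception is a carrier in its second step, which takes the label of the gate at slot $y$. Define
$$\psi=\text{slot}-\varepsilon\cdot\text{label}.$$
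This function increases by $(h-\varepsilon)L$ per stride. We check the slack of each kind of arc.

1. A release or collect arc has slack $\varepsilon$ times the decrease of the label along it. This is nonnegative, and is zero exactly when the two labels agree.

2. Consider the stance arc of carrier $(k,j)$ from its first to its second step. Its tail has label $\beta_j(k)$. Let $j'$ be the position of the same token after step $k+1$. Then $f_{k+1}(j'+1)=j$, so $\mu_{j'+1}(k+1)=\mu_j(k)$. The head therefore has label $\beta_{j'}(k+1)=\beta_j(k)$. The arc is tight.

3. Along any other stance arc, the slot increases by at least $H$ and the label by at most $K$. The slack is at least $H-\varepsilon K=1$.

4. The wrap arc into layer $k$ starts at closer $k$, whose slot in layer $k-1$ is $hs_k$. If that node has label $\beta$, the slack is $\theta_k-hs_k-\varepsilon(k-\beta)$. At a move, $\beta=\beta_{d_k}(k-1)$ and the arc is tight. At a free step, the slack is at least $2H-\varepsilon K>0$.

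Thus $\psi$ is a potential. Between two consecutive layers there are exactly $r$ tight arcs, one for each token.

Consider the token in position $j$ after step $k$. Its arc into layer $k$ ends at slot $h\mu_{j+1}(k)$, or at $[0,k]$ if the token has just been moved. Its arc out of the layer starts at slot $h\mu_j(k)$. Both nodes have label $\beta_j(k)$, and the gates and fillers between them form a tight path.

Different tokens have different labels, so no tight path passes from one token to another. By Lemma 1, the critical components correspond to the cycles of $\sigma(d,r)$. In the component of a cycle of length $c$, every critical closed walk has length divisible by $c$, and length $c$ occurs. Theorem 1 completes the proof. ∎

A single trajectory of this schedule exhibits the full period. Start from the values of $\psi$ in layer $0$. Delay the $r$ legs at which the tokens leave that layer by distinct positive amounts, all smaller than the least positive slack. Each token then carries its own delay forever, so the motion repeats only after multiples of $\operatorname{ord}\sigma(d,r)$ strides.

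### E. The largest cyclicity

**Theorem 2.** *For each fixed $L\ge2$, as $n\to\infty$,*
$$C(n,L)=\Theta\big(n^{\kappa(L)}\big),\qquad C_0(n,L)=\Theta\big(n^{\max\{1,\ \kappa_0(L)/2\}}\big).$$
*The exponents satisfy*
$$\kappa(L)=3(L/\pi)^{2/3}+O(L^{1/3}\log L),\qquad \kappa_0(L)=3(L/2\pi)^{2/3}+O(L^{1/3}\log L).$$
*The first upper bound holds without A2. The first lower bound is attained by gaits that share their swing and double stance times.*

*Proof.* For the upper bounds, take a schedule and use the notation of Section IV-C. If $V=0$ or $r\le L$, its cyclicity is at most $L!$. Otherwise, by Lemma 6, the cyclicity divides $\operatorname{ord}\sigma(d,r)$ for one of finitely many admissible words. This order is $1$ if the word has no moves. In general Lemma 2 bounds it by $O(r^{\nu(d,r)})$, which is $O(n^{\kappa(L)})$. A2 has not been used.

With common timing, the word is ordered. If $\nu(d,r)\le1$, the bound is $O(n)$. If $\nu(d,r)\ge2$, Lemma 7 gives $r=O(\sqrt n)$, and the bound is $O(n^{\kappa_0(L)/2})$.

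For the lower bounds, choose a word with smallest entry $1$ that attains $\kappa(L)$, as Lemma 3 permits. Let $r$ run through a residue class modulo $U$ in which the maximum is attained. Lemma 8a) allows $r=\Theta(n)$, and Lemma 2 gives cyclicity $\Omega(n^{\kappa(L)})$.

For an ordered word attaining $\kappa_0(L)$, Lemma 8b) allows $r=\Theta(\sqrt n)$ with common timing. This gives $\Omega(n^{\kappa_0(L)/2})$. Lemma 8c) gives $\Omega(n)$. The estimates of the exponents are Lemma 4. ∎

**Corollary 1.** *Under A1 and A2 the following hold.*

*i) For $L=2$ the largest cyclicity is $\Theta(n)$, with or without common timing.*

*ii) For $L=3$ it is $\Theta(n^2)$ in general, and $\Theta(n)$ with common timing.*

*iii) For fixed $L$, a schedule with common timing and irrational $\gamma/\delta$ has cyclicity $O(n)$.*

*Proof.* Parts i) and ii) follow from Theorem 2 and the example in Section IV-A. In part iii), Lemma 7 excludes $\nu(d,r)\ge2$ when $r>L$. ∎

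For $L=1$ the only word has no moves. Section IV-C then recovers the cyclicity one statement of [4], using A1 alone.

## V. Conclusions

The cyclicity one guarantee for a single max-plus gait already fails when two gaits with identical timing are alternated. For each fixed schedule length we have found the exact polynomial order of the largest steady-state period, both with and without common timing. In both cases the exponent grows as $L^{2/3}$. Critical tracks can change their order only at the start of a step, and the resulting queue can support only as many distinct cycle directions as a convex lattice polygon of size proportional to $L$.

These are worst-case results for many legs, with constants that depend on $L$. The constructed gaits have many groups. Periods that grow faster than $n$ rely on exact ties between the means of different circuits, and Corollary 1 shows one way to exclude them. We have not determined the leading constants, or the coupling time of the extremal schedules.
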